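# Saturation of Online Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Zhou proved that online mirror descent (OMD) with noisy gradients and a strongly smooth mirror map cannot converge faster than $1/T$ in expected Bregman distance. We ask how fast it can be when the mirror map is arbitrary, and may even be tailored to the minimizer. For nondegenerate noise, we show that no mirror map differentiable at the minimizer attains $o(1/T)$, whatever the step sizes. Among such maps of quadratic growth, $O(1/T)$ is attainable if and only if the map is strongly smooth at the minimizer. The barrier can be broken only if the subdifferential at the minimizer has nonempty interior. For bounded noise, the supremum of the attainable exponents, over all mirror maps and all regular step size sequences, is exactly $3/2$.

## 1. Introduction

A mirror map lets an online learning algorithm exploit structure in its target, such as sparsity. The maps used for this purpose are often not strongly smooth, and some are not differentiable. This paper studies whether such maps can improve the order of convergence on a fixed learning problem.

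Let $F(w)=\mathbb E[f(w,Z)]$ be a risk on $\mathbb R^d$ with minimizer $w^*$, and let $z_1,z_2,\dots$ be independent copies of $Z$. A *mirror map* is any function $\Psi:\mathbb R^d\to\mathbb R$ that is $\sigma_\Psi$-strongly convex for some $\sigma_\Psi>0$. We use the Euclidean norm, since other norms change only the constants. Given $\theta_1\in\mathbb R^d$ and deterministic step sizes $\eta_t>0$, the OMD algorithm is
$$w_t=\nabla\Psi^*(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_t\nabla_wf(w_t,z_t),\tag{1.1}$$
where $\Psi^*$ is the Fenchel conjugate. Its error is the Bregman distance
$$D_t=\Psi(w^*)-\Psi(w_t)-\langle w^*-w_t,\theta_t\rangle,\qquad A_t=\mathbb E[D_t].$$

In the case of positive variances, Lei and Zhou [6] showed that $A_T\ge c/T$ for large $T$ if $\Psi$ is strongly smooth and $\eta_t\to0$. Their hypothesis excludes the $p$-norm divergence $\Psi_p=\frac12\|\cdot\|_p^2$ with $1<p<2$ and $d>1$. It also excludes the map $\Psi^{(\lambda)}=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, $\lambda>0$, of the sparse Kaczmarz method [9].

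We ask **which mirror maps attain the rate $1/T$, which can beat it, and by how much**. The least squares loss $f(w,Z)=\frac12(Y-\langle w,X\rangle)^2$ illustrates the answers.

**Theorem 1.** *Let $X$ and $Y$ be bounded. Assume that $\mathcal C_X=\mathbb E[XX^\top]$ and $\Sigma=\mathbb E[(Y-\langle w^*,X\rangle)^2XX^\top]$ are positive definite.*

*(a) For every mirror map differentiable at $w^*$ and every step size sequence,*
$$\limsup_{T\to\infty}TA_T\ge\frac{\sigma_\Psi}{2}\operatorname{tr}\big(\mathcal C_X^{-1}\Sigma\,\mathcal C_X^{-1}\big).$$
*Equality holds when $\mathcal C_X=I$, $\Psi=\Psi_2$ and $\eta_t=1/t$.*

*(b) Let $\Psi=\Psi_p$ with $1<p<2$. Some step size sequence gives $A_T=O(1/T)$ if and only if $w^*=0$ or $w^*$ has no zero coordinate.*

*(c) Let $\Psi=\Psi^{(\lambda)}$. If $w^*\ne0$, then $O(1/T)$ is attainable and $o(1/T)$ is not. If $w^*=0$ and $\eta_t=\eta_1t^{-a}$ with $2/3<a<1$, then $A_T=O(T^{-\beta})$ holds for every $\beta<3a/2$ and for no $\beta>3a/2$.*

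The trace in part (a) is the classical asymptotic variance of least squares estimation. Here it gives a lower bound on each individual problem, even for a mirror map designed with knowledge of $w^*$. Part (c) shows that the differentiability assumption cannot be dropped.

## 2. Main Results

We assume throughout that:

- $\nabla_wf(\cdot,z)$ is $L$-Lipschitz for almost every $z$;
- $F$ is strongly convex, and $\nabla F$ is differentiable at $w^*$ with derivative $H$;
- the noise $\xi=\nabla_wf(w^*,Z)$ has a finite, positive definite covariance matrix $\Sigma$.

Let $L_F$ be the Lipschitz constant of $\nabla F$. The rates are governed by the compact convex set
$$K=\partial\Psi(w^*).$$
Let $\mathcal T=(K-K)^\perp$ and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Then $\mathcal T=\mathbb R^d$ exactly when $\Psi$ is differentiable at $w^*$, and $\mathcal T=\{0\}$ exactly when $K$ has nonempty interior.

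**Definition 1.** The map $\Psi$ is *strongly smooth at $w^*$* if, for some $L_\Psi>0$,
$$\Psi(w^*+u)\le\Psi(w^*)+\max_{\theta\in K}\langle u,\theta\rangle+\frac{L_\Psi}{2}\|u\|^2,\qquad\forall u\in\mathbb R^d.$$

This condition concerns a single base point and allows a kink there.

**Definition 2.** A step size sequence is *regular* if $\sum_t\eta_t=\infty$ and $\eta_n^2/\sum_{t\ge n}\eta_t^2\to0$. The ratio is read as zero if the series diverges.

For example, $\eta_t=\eta_1t^{-a}$ is regular for $0\le a\le1$.

### 2.1 Statements of general results

The first result places no condition on the step sizes.

**Theorem 2.** *For every mirror map, initial vector and step size sequence,*
$$\limsup_{T\to\infty}TA_T\ge\frac{\sigma_\Psi}{2L_F^2}\operatorname{tr}(\Pi\Sigma).\tag{2.1}$$
*In particular, $A_T=o(1/T)$ is impossible unless $K$ has nonempty interior. Moreover, if $A_T=O(1/T)$, then*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\mathbb E\langle e,\nabla F(w_t)\rangle^2\ge e^\top\Sigma e,\qquad\forall e\in\mathcal T.\tag{2.2}$$

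In the language of approximation theory, differentiable mirror maps are saturated at order $1/T$. The second result identifies the saturation class. Its growth hypothesis follows from the incremental condition $\|\nabla\Psi(w)\|\le C(1+\|w\|)$ of [6].

**Theorem 3.** *Suppose that $\Psi$ is differentiable at $w^*$ and $\Psi(w)\le C(1+\|w\|^2)$. The following are equivalent.*

*(i) $A_T=O(1/T)$ for some initial vector and some step size sequence.*

*(ii) $\Psi$ is strongly smooth at $w^*$.*

*(iii) There is $\sigma_F>0$ such that, for all $w$ and all $\theta\in\partial\Psi(w)$,*
$$\langle w-w^*,\nabla F(w)\rangle\ge\sigma_F\big(\Psi(w^*)-\Psi(w)-\langle w^*-w,\theta\rangle\big).$$

Condition (iii) is the sufficient condition of [6, Theorem 2(b)], which is therefore also necessary. The third result finds the limit that applies to all mirror maps.

**Theorem 4.** *(a) Let $\Psi$ be any mirror map and let the step sizes be regular. If $A_T=O(T^{-\beta})$, then $\beta\le3/2$. If moreover $\eta_t=\eta_1t^{-a}$ with $2/3\le a<1$, then $\beta\le3a/2$.*

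*(b) Suppose that $\xi$ is bounded, $K$ has nonempty interior, and $\Psi$ is strongly smooth at $w^*$. If $\eta_t=\eta_1t^{-a}$ with $1/2<a<1$, then $A_T=O(T^{-\beta})$ for every $\beta<3a/2$.*

### 2.2 Results with tailored mirror maps

The map $\Psi^{(\lambda)}(\cdot-w^*)$ satisfies the hypotheses on $\Psi$ in Theorem 4(b). Hence, on every problem with bounded $\xi$, the supremum of the exponents attainable with regular step sizes is exactly $3/2$.

The lower bound in [6] holds at all large times, whereas (2.1) holds along a subsequence. This difference is unavoidable.

**Proposition 5.** *Let $\xi$ be bounded and $\beta<3/2$. There are an everywhere differentiable mirror map satisfying the incremental condition and an $a\in(1/2,1)$ such that $\eta_t=t^{-a}$ gives $\liminf_TT^\beta A_T=0$.*

### 2.3 Comparison and discussion

The closest work is [6], whose lower bound settled a conjecture of Lin and Zhou [8] on the randomized Kaczmarz algorithm. Its proof uses strong smoothness to show that the noise adds order $\eta_t^2$ to the error at every step. This fails wherever $\Psi^*$ is flat or nearly flat. For the nondifferentiable map $\Psi^{(\lambda)}$, Lei and Zhou [7] ruled out linear convergence under positive variance. Theorem 1(c) gives the exact exponents when $\Sigma$ is positive definite. Lower bounds for Euclidean stochastic gradient descent over diminishing step sizes appear in [11].

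Azizian, Iutzeler, Malick and Mertikopoulos [3, 4] bound the rates of Bregman methods by a local Legendre exponent. In particular, they obtain $O(1/T)$ for stochastic optimistic mirror descent when the Bregman distance is locally quadratic. Thus the sufficiency in Theorem 3 is essentially known, and our contribution is the necessity. Raskutti and Mukherjee [13] showed that a mirror map matched to an exponential family attains the Cramér–Rao bound.

Minimax and local minimax bounds [1, 5] take a supremum over problems, so they do not exclude faster convergence on a given one. Theorem 4(b) is an instance of such superefficiency. It differs from finite termination at sharp constrained minimizers [16], because here $\nabla F(w^*)=0$.

Our noise assumption is stronger than the positive variance assumption of [6]. Theorem 3 needs some such condition, since in a separable problem a noiseless coordinate can start at its optimum and never move. We have not determined whether the ratio condition in Definition 2 can be dropped from Theorem 4(a).

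## 3. A Key Inequality and Idea of Analysis

Below, $c$ and $C$ are positive constants independent of time indices, and $\mathbb E_t$ is expectation given $z_1,\dots,z_{t-1}$. Put
$$V(\theta)=\Psi^*(\theta)-\langle w^*,\theta\rangle+\Psi(w^*).$$
This is the conjugate of $u\mapsto\Psi(w^*+u)-\Psi(w^*)$. It is convex and nonnegative, vanishes exactly on $K$, and has a $\sigma_\Psi^{-1}$-Lipschitz gradient. Also
$$\|\nabla V(\theta)\|^2\le\frac{2V(\theta)}{\sigma_\Psi},\qquad\|\nabla V(\theta)\|\le\frac{\operatorname{dist}(\theta,K)}{\sigma_\Psi},\qquad V(\theta)\ge\|\theta\|-C.\tag{3.1}$$
We have $D_t=V(\theta_t)$ and $u_t:=w_t-w^*=\nabla V(\theta_t)$. With $\xi_t=\nabla_wf(w^*,z_t)$, the iteration reads
$$\theta_{t+1}=\theta_t-\eta_t(\xi_t+b_t),\qquad\|b_t\|\le L\|u_t\|,\qquad\mathbb E_tb_t=\nabla F(w_t).\tag{3.2}$$

The function $e\mapsto\mathbb E\langle e,\xi\rangle_-$ is continuous and positive on the unit sphere. The Paley–Zygmund and Marcinkiewicz–Zygmund inequalities therefore give $c_0>0$ such that
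$$\mathbb P(\langle e,\xi\rangle\le-c_0)\ge c_0,\qquad\mathbb E\Big|\sum_ta_t\langle e,\xi_t\rangle\Big|\ge c_0\Big(\sum_ta_t^2\Big)^{1/2}\tag{3.3}$$
for all unit vectors $e$ and deterministic square-summable sequences $(a_t)$.

For $\theta_t$ to converge to $K$, the drift $\sum\eta_tb_t$ must undo the displacement out of $K$ caused by the noise. The next lemma shows that a small Bregman error permits only a small drift. All our lower bounds compare these two quantities. The proof is a discrete analogue of bounding occupation times by the Itô–Tanaka formula.

**Lemma 6.** *Let $m>0$ and suppose that $A_t\le m/n$ for $n\le t\le2n$. Put $\tau=1+\sum_{t=n}^{2n-1}\eta_t$ and $\ell=\log(1+3\tau(1+1/m))$. Then, with $C$ depending only on $L,\sigma_\Psi,c_0$,*
$$\sum_{t=n}^{2n-1}\eta_t\mathbb E\|u_t\|\le Cm\ell\Big(\sqrt{\tau/n}+\tau/n\Big).$$

*Proof.* Let $\lambda_0=m/n$ and $\lambda_1=\tau(1+m)/n\ge\lambda_0$. Let $\varphi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$, has $\varphi''(v)=1/(v+\lambda_0)$ on $(0,3\lambda_1)$, and is affine afterwards. Then $0\le\varphi'\le\ell$.

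Convexity of $V$ gives $D_{t+1}\ge D_t-\eta_t\langle u_t,\xi_t\rangle-L\eta_t\|u_t\|^2$. Define
$$\delta_t=c_0\eta_t\|u_t\|,\qquad R_t=\varphi(D_t+\delta_t)-\varphi(D_t)-\varphi'(D_t)\delta_t.$$
The increment $-\eta_t\langle u_t,\xi_t\rangle$ has conditional mean zero, and it is at least $\delta_t$ with conditional probability at least $c_0$. Hence
$$\mathbb E_t\varphi(D_{t+1})\ge\varphi(D_t)+c_0R_t-\ell L\eta_t\|u_t\|^2.$$
Summing over $n\le t<2n$ and using (3.1), we get
$$\sum_t\mathbb ER_t\le C\ell\Big(A_{2n}+\sum_t\eta_tA_t\Big)\le C\ell m\tau/n.\tag{3.4}$$

If $D_t\le\lambda_1$, then $\varphi''\ge1/(2(D_t+\lambda_0))$ on $(D_t,2D_t+\lambda_0)$. Thus $R_t\ge\frac14\min\{\delta_t^2/(D_t+\lambda_0),\delta_t\}$, and so
$$\delta_t\le4R_t+2\sqrt{R_t(D_t+\lambda_0)}.$$
If $D_t>\lambda_1$, then (3.1) gives $\delta_t\le C\eta_tD_t/\sqrt{\lambda_1}$. Since $\sum_t(A_t+\lambda_0)\le2m$, the Schwarz inequality yields
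$$\sum_t\mathbb E\delta_t\le4\sum_t\mathbb ER_t+2\Big(2m\sum_t\mathbb ER_t\Big)^{1/2}+\frac{Cm\tau}{n\sqrt{\lambda_1}}.$$
The claim follows from (3.4), $\lambda_1\ge\tau/n$ and $\ell\ge1$. ∎

We apply this on dyadic blocks, with the notation
$$\tau_j=1+\sum_{2^j\le t<2^{j+1}}\eta_t,\qquad s_n^2=\sum_{t\ge n}\eta_t^2,\qquad P_n=\sum_{t\ge n}\eta_t\mathbb E\|u_t\|,\qquad W_n=\sum_{t\ge n}\eta_t\xi_t.$$

**Lemma 7.** *Suppose that $A_T=O(T^{-\beta})$ with $\beta\ge1$. Then $\tau_j=O(2^{j/2})$, both $s_1$ and $P_1$ are finite, and $\theta_t$ converges in $L^1$ to a $K$-valued limit. Moreover,*
$$P_{2^j}\le C\sum_{i\ge j}2^{-i(\beta-1/2)}\sqrt{\tau_i}\,\big(1+\log\tau_i+(\beta-1)i\big),\tag{3.5}$$
$$\mathbb E\operatorname{dist}(\theta_n-W_n,K)\le LP_n.\tag{3.6}$$

*Proof.* By (3.1), $\mathbb E\|\theta_t\|$ is bounded and $\mathbb E\|u_t\|\to0$. For $n<N$, (3.2) and (3.3) give
$$c_0\Big(\sum_{t=n}^{N-1}\eta_t^2\Big)^{1/2}\le C+L\sum_{t=n}^{N-1}\eta_t\mathbb E\|u_t\|.\tag{3.7}$$
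Taking $N=n+1$ shows that $\eta_t$ is bounded, so $\tau_j=O(2^j)$.

Let $p_j$ be the sum of $\eta_t\mathbb E\|u_t\|$ over the $j$th block. Lemma 6 with $n=2^j$ and $m=C2^{-j(\beta-1)}$ bounds $p_j$ by a constant times the $j$th summand in (3.5). This proves (3.5).

Writing $q_j=2^{-j/2}\tau_j$, we have in particular $p_j\le C(1+j)2^{-j/4}\sqrt{q_j}$. By (3.7) and the Schwarz inequality, $q_j\le C+C\sqrt{q_j}$. So $q_j$ is bounded and $P_1<\infty$. Then (3.7) gives $s_1<\infty$.

It follows that $\theta_t$ converges in $L^1$ to $\theta_\infty=\theta_n-W_n-\sum_{t\ge n}\eta_tb_t$. Fatou's lemma gives $V(\theta_\infty)=0$ almost surely, which proves (3.6). ∎

## 4. Saturation at the Rate $1/T$

### 4.1 Lower bound for all step sizes

We first show that the rate $O(1/T)$ forces the step sizes to be of order at most $1/t$ on average.

**Proposition 8.** *Suppose that $A_T=O(1/T)$ and that $\mathcal T$ contains a unit vector $e$. Fix $\theta^*\in K$ and put $\alpha_t=\langle e,\theta_t-\theta^*\rangle$. Then*
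$$\sup_j\tau_j<\infty,\qquad s_n^2=O(1/n),\qquad\mathbb E\alpha_n^2=O(1/n).$$

*Proof.* Since $\langle e,\cdot\rangle$ is constant on $K$, (3.6) gives $\mathbb E|\alpha_n-\langle e,W_n\rangle|\le LP_n$. The vector $W_n$ is centered and independent of $\alpha_n$, so Jensen's inequality gives $\mathbb E|\alpha_n|\le LP_n$. By (3.3), $c_0s_n\le2LP_n$. Now (3.5) with $\beta=1$ yields
$$\tau_j\le1+2^{j/2}s_{2^j}\le C\sum_{i\ge j}2^{-(i-j)/2}\tau_i^{3/4}.$$

Let $M(\delta)=\sup_j2^{-\delta j}\tau_j$. Lemma 7 gives $M(1/2)<\infty$. The last display gives $M(3\delta/4)\le C_1M(\delta)^{3/4}$ for $0<\delta\le1/2$, with $C_1$ independent of $\delta$. Hence $M(\delta)\le\max\{C_1^4,M(1/2)\}$ along a sequence $\delta\to0$, and $\tau_j$ is bounded.

By (3.5), $P_n$ and $s_n$ are then $O(n^{-1/2})$. Finally, $\alpha_n=\sum_{t\ge n}\eta_t\langle e,\xi_t+b_t\rangle$, so Minkowski's inequality gives
$$(\mathbb E\alpha_n^2)^{1/2}\le Cs_n+C\sum_{t\ge n}\eta_tt^{-1/2}=O(n^{-1/2}).\qquad∎$$

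*Proof of Theorem 2.* We may assume $A_T=O(1/T)$, since otherwise the left side of (2.1) is infinite. For a unit vector $e\in\mathcal T$, put
$$S_t=\mathbb E\alpha_t^2,\qquad U_t=\mathbb E\langle e,\nabla F(w_t)\rangle^2,\qquad v_t=\mathbb E\langle e,\xi_t+b_t-\nabla F(w_t)\rangle^2.$$
Then $v_t\to e^\top\Sigma e>0$ and
$$S_{t+1}=\mathbb E\big(\alpha_t-\eta_t\langle e,\nabla F(w_t)\rangle\big)^2+\eta_t^2v_t.$$
In particular, $S_t>0$ for large $t$. The triangle inequality in $L^2$ gives $\sqrt{S_t}\le\sqrt{S_{t+1}-\eta_t^2v_t}+\eta_t\sqrt{U_t}$. By the Schwarz inequality,
$$S_t\le S_{t+1}(1+U_t/v_t)\tag{4.1}$$
for large $t$. For a fixed large $n$, Proposition 8 now gives
$$\sum_{t=n}^{T-1}U_t/v_t\ge\log(S_n/S_T)\ge\log T-C,$$
which proves (2.2). To get (2.1), sum over an orthonormal basis of $\mathcal T$ and use $\mathbb E\|\nabla F(w_t)\|^2\le2L_F^2A_t/\sigma_\Psi$. ∎

### 4.2 Necessary and sufficient condition for the rate $1/T$

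By conjugation, Definition 1 is equivalent to the first of the inequalities
$$\operatorname{dist}(\theta,K)^2\le2L_\Psi V(\theta),\qquad V(\theta)\le2L_\Psi\|\nabla V(\theta)\|^2,\qquad\forall\theta.\tag{4.2}$$
The second follows from the first because $V(\theta)\le\operatorname{dist}(\theta,K)\|\nabla V(\theta)\|$. Smoothness of $V$ also gives
$$D_{t+1}\le D_t+\Delta_t,\qquad\Delta_t=-\eta_t\langle u_t,\xi_t+b_t\rangle+\frac{\eta_t^2}{2\sigma_\Psi}\|\xi_t+b_t\|^2.\tag{4.3}$$

*Proof of Theorem 3.* Strong convexity of $F$ and (4.2) show that (ii) implies (iii). Under (iii), we follow [6] and take $\eta_t=4/(\sigma_F(t+1))$. For large $t$, (4.3) gives
$$A_{t+1}\le\Big(1-\frac2{t+1}\Big)A_t+\frac{C}{(t+1)^2}.$$
Multiplying by $t(t+1)$ and summing proves (i) for every initial vector. Neither implication uses differentiability of $\Psi$.

Now assume (i). Subtracting a linear function from $\Psi$, we may take $K=\{0\}$.

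*Step 1: small steps carry a fixed share of the noise.* Let $G_t=\mathbb E\|\theta_t\|^2$, which is $O(1/t)$ by Proposition 8. By (3.1), $U_t\le CG_t$. Summing (4.1) over an orthonormal basis gives $1/G_{t+1}\le1/G_t+C$ for large $t$. Thus $G_t\asymp1/t$.

Fix an integer $M$ with $G_{Mn}\le G_n/2$ for all large $n$. Since
$$G_{t+1}\ge G_t-2\eta_t\mathbb E\langle\theta_t,\nabla F(w_t)\rangle\ge G_t-C\eta_t/t,$$
we have $\sum_{n\le t<Mn}\eta_t\ge c_1>0$ for large $n$. Let $J_n=\{n\le t<Mn:\eta_t\le B/n\}$. The other steps in this range sum to at most $ns_n^2/B$, which is at most $c_1/2$ for a large constant $B$. By the Schwarz inequality,
$$c\le n\sum_{t\in J_n}\eta_t^2\le C,\qquad\max_{t\in J_n}\sqrt n\,\eta_t\to0.\tag{4.4}$$

*Step 2: a direction with almost no restoring drift.* Suppose that (ii) fails. We have $V(\theta)\ge c\|\theta\|^2-C$, and $V>0$ away from the origin. So there are nonzero $\zeta_k\to0$ with $\epsilon_k=V(\zeta_k)/\|\zeta_k\|^2\to0$. Suppressing the index $k$, put
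$$n=\lceil1/V(\zeta)\rceil\to\infty,\qquad e=\zeta/\|\zeta\|,\qquad\nu=H^{-1}e.$$
Convexity gives $\langle\zeta-\theta_t,u_t\rangle\le V(\zeta)$. For $t\ge n$ it follows that
$$\mathbb E\langle e,u_t\rangle_+\le\frac{V(\zeta)+CG_t}{\|\zeta\|}\le C\sqrt{\epsilon/n}.\tag{4.5}$$

*Step 3: the contradiction.* Fix an integer $M'\ge M$ and put $N=M'n$. With sums over $n\le t<N$, let $\Xi=\langle\nu,\theta_n-\sum\eta_t\xi_t\rangle$. Then
$$\Xi=\langle\nu,\theta_N\rangle+\sum\eta_t\langle e,u_t\rangle+\sum\eta_t\langle\nu,\nabla F(w_t)-Hu_t\rangle+\sum\eta_t\langle\nu,b_t-\nabla F(w_t)\rangle.$$
By Proposition 8, $\sum\eta_t$ stays bounded as $k\to\infty$. The positive part of the first sum has mean $o(n^{-1/2})$ by (4.5). The second sum is $o(n^{-1/2})$ in $L^1$, because $\|\nabla F(w_t)-Hu_t\|\le\delta\|u_t\|+C_\delta\|u_t\|^2$ for every $\delta>0$. The third is a martingale sum with $L^2$ norm $O(s_nn^{-1/2})=O(1/n)$. Hence
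$$\limsup_k\sqrt n\,\mathbb E\Xi_+\le C/\sqrt{M'},\tag{4.6}$$
with $C$ independent of $M'$.

On the other hand, conditioning on $(\xi_t)_{t\in J_n}$ and applying Jensen's inequality gives
$$\sqrt n\,\mathbb E\Xi_+\ge\mathbb E\Big(-C-\sqrt n\sum_{t\in J_n}\eta_t\langle\nu,\xi_t\rangle\Big)_+.$$
The right side does not depend on $M'$. By (4.4) and Lindeberg's theorem, the normalized sum converges along a subsequence to a nondegenerate Gaussian. So the right side has a positive upper limit, which contradicts (4.6) for large $M'$. ∎

## 5. Saturation at the Exponent $3/2$

For a positive definite matrix $Q$, the substitution $w\mapsto Qw$, $\theta\mapsto Q^{-1}\theta$ preserves (1.1), $D_t$ and our hypotheses. We may therefore normalize either $\Sigma$ or $H$ to be the identity.

The signed distance to $K$,
$$\varrho(\theta)=\max_{\|e\|=1}\Big(\langle e,\theta\rangle-\max_{x\in K}\langle e,x\rangle\Big),$$
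is convex and $1$-Lipschitz. Its positive part is $\operatorname{dist}(\theta,K)$. Its negative part is the *depth* $y(\theta)=\operatorname{dist}(\theta,\mathbb R^d\setminus K)$. Write $y_t=y(\theta_t)$.

### 5.1 Lower bound for all mirror maps

**Proposition 9.** *If the step sizes are regular and $A_T=O(1/T)$, then for every $\epsilon\in(0,1)$ there is $c>0$ such that $P_n\ge cs_n^{2+\epsilon}$ for large $n$.*

*Proof.* Normalize $\Sigma=I$. By Lemma 7, $s_1<\infty$, so $\eta_tL\le\sigma_\Psi$ for large $t$. Let $e_t$ be a measurable maximizer in the definition of $\varrho(\theta_t)$. By (3.1) and (3.2),
$$\varrho(\theta_{t+1})\ge\varrho(\theta_t)-\eta_t\langle e_t,\xi_t\rangle-\varrho(\theta_t)_+=-y_t-\eta_t\langle e_t,\xi_t\rangle.$$
Therefore
$$y_{t+1}\le|y_t+\eta_t\langle e_t,\xi_t\rangle|.\tag{5.1}$$

Let $\psi(x)=e^{-x^2/2}(1-\epsilon x^2/4)$ and $R=2/\sqrt\epsilon$. A direct computation gives
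$$\psi''+x\psi'+(1+\epsilon)\psi=e^{-x^2/2}\Big(\frac\epsilon2+\frac{\epsilon(2-\epsilon)}4x^2\Big)>0.$$
Since $\psi''$ is bounded and uniformly continuous, Taylor's formula gives
$$\mathbb E\,\psi\Big(\frac{x+r\langle e,\xi\rangle}{\sqrt{1-r^2}}\Big)=\psi(x)+\frac{r^2}2\big(\psi''(x)+x\psi'(x)\big)+o(r^2)\ge(1-r^2)^{(1+\epsilon)/2}\psi(x)$$
for small $r$, uniformly over $|x|\le R$ and unit vectors $e$.

Take $r=\eta_t/s_t\to0$, so that $s_{t+1}=s_t\sqrt{1-r^2}$. The function $\psi_+$ is even, nonincreasing on $[0,\infty)$, and zero outside $[-R,R]$. By (5.1), the sequence
$$s_t^{-1-\epsilon}\,\mathbb E\psi_+(y_t/s_t)$$
is thus eventually nondecreasing.

This sequence is not eventually zero. Otherwise $\theta_t\in K$ and $b_t=0$ almost surely for all $t\ge t_0$. By (3.3), the iterate would then move by at least $c_0\sum_{t=t_0}^{N-1}\eta_t$ with positive probability, and this exceeds the diameter of $K$ for large $N$. We conclude that
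$$\mathbb P(y_n\le Rs_n)\ge cs_n^{1+\epsilon}\quad\text{for large }n.$$

The vector $W_n/s_n$ is independent of $\theta_n$ and converges in law to $N(0,I)$ by Lindeberg's theorem. So $\mathbb P(\langle e,W_n\rangle\le-(R+1)s_n)\ge c$ for large $n$, uniformly over unit vectors $e$. Since $\operatorname{dist}(\theta_n-W_n,K)\ge-y_n-\langle e_n,W_n\rangle$, the claim follows from (3.6). ∎

*Proof of Theorem 4(a).* We may assume $\beta\ge1$. Let $\delta=\limsup_jj^{-1}\log_2(\tau_j-1)$. Then $\delta\ge0$ because $\sum\eta_t=\infty$, and $\delta\le1/2$ by Lemma 7. For small $\epsilon>0$ and large $j$, Proposition 9 and (3.5) give
$$\big(2^{-j/2}(\tau_j-1)\big)^{2+\epsilon}\le s_{2^j}^{2+\epsilon}\le CP_{2^j}\le C2^{-j(\beta-1/2-\delta/2-\epsilon)}.$$
Comparing exponents and letting $\epsilon\to0$ yields $\beta\le\frac32(1-\delta)\le\frac32$. For $\eta_t=\eta_1t^{-a}$ we have $\delta=1-a$. ∎

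### 5.2 A matching upper bound

The error vanishes while $\theta_t\in K$. To bound the probability of being outside $K$, we compare $\theta_t$ with reflected Brownian motion. The comparison adapts Tanaka's stability estimate [14], as in the penalization method for reflected diffusions [10].

Assume that $K$ has nonempty interior. By convexity, for each $x\in K$ and each small $h>0$,
$$K\text{ contains a ball of radius }h\text{ whose center }\bar x\text{ satisfies }\|\bar x-x\|\le Ch.\tag{5.2}$$
Let $B$ be a Brownian motion with covariance $\Sigma$. By [14], there is a unique continuous solution of
$$\mathsf X_v=x+B_v-\Lambda_v\in K,\qquad\Lambda_0=0,\qquad\langle\mathsf X_v-x',d\Lambda_v\rangle\ge0\quad\forall x'\in K,$$
with $\Lambda$ of locally finite variation $|\Lambda|$. The process $\mathsf X$ is Markov. The following lemma is proved in the appendix.

**Lemma 10.** *Let $0<\gamma<1$. Uniformly over $x\in K$ and small $r>0$, we have $\mathbb E|\Lambda|_r\le C\sqrt r$ and $\mathbb E[y(\mathsf X_r)^{-\gamma}]\le C_\gamma r^{-\gamma/2}$.*

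*Proof of Theorem 4(b).* Normalize $H=I$.

*Step 1: moments.* Write $E_t=D_t+\eta_t$. For large $t$, (4.2) and the boundedness of $\xi$ show that the increment in (4.3) satisfies
$$\mathbb E_t\Delta_t\le-c\eta_tD_t+C\eta_t^2,\qquad|\Delta_t|\le C\eta_t(\sqrt{E_t}+E_t)\le CE_t.$$
For each integer $k\ge2$ and large $t$, Taylor's formula and Young's inequality give
$$\mathbb E_tD_{t+1}^k\le(1-c\eta_t)D_t^k+C_k\eta_t^2(E_t^{k-1}+E_t^k)\le(1-c\eta_t/2)D_t^k+C_k\eta_t^{k+1}.$$
Since $\eta_{t+1}/\eta_t=1-o(\eta_t)$, induction yields, for large $n$ and all $t\ge n$,
$$\mathbb ED_t^k\le C_k\eta_t^k,\qquad\mathbb E_nD_t^k\le D_n^k+C_k\eta_t^k.\tag{5.3}$$

*Step 2: scales.* Fix $0<\kappa<(1-a)/2$, $0<\gamma<\gamma'<1$ and $M\ge4$. For a horizon $T$ and $t\le T$, put
$$h_t^2=\eta_TT^{2\kappa}+\sum_{i=t}^{T-1}\eta_i^2.$$
Uniformly in $T$, we have $c\eta_tt^{2\kappa}\le h_t^2\le Ct^{1-2a}$, and $h_t^2\ge ct^{1-2a}$ when $t\le T/2$. Call a pair $n<N\le T$ a *stage* if $h_n/M\le h_N\le h_n/2$. These bounds imply $N\le C_Mn$ for every stage.

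We claim that there is $n_0=n_0(M)$ such that every stage with $n\ge n_0$ satisfies
$$\mathbb E_n(y_N+h_N)^{-\gamma'}\le Ch_n^{-\gamma'}\quad\text{on }\{D_n\le\eta_nn^\kappa\},\tag{5.4}$$
where $C$ does not depend on $M$.

*Step 3: proof of (5.4).* Take any sequence of horizons, stages and starting points $\theta_n$ with $n\to\infty$ and $D_n\le\eta_nn^\kappa$. Write $h=h_n$. Since $\eta_nn^\kappa\le Ch^2n^{-\kappa}$, a union bound using (4.2) and (5.3) with $k>1/\kappa$ gives
$$\max_{n\le t\le N}\operatorname{dist}(\theta_t,K)=o_{\mathbb P}(h).\tag{5.5}$$

Let $x$ be the projection of $\theta_n$ onto $K$, and take $\bar x$ from (5.2). Monotonicity of $\nabla V$ gives $\langle\theta_t-x',u_t\rangle\ge0$ for all $x'\in K$. In particular, $\langle\theta_t-\bar x,u_t\rangle\ge h\|u_t\|$.

Fix $R>0$. While $\|\theta_t-\bar x\|\le Rh$, we have $\|u_t\|\le Rh/\sigma_\Psi\to0$, so $\nabla F(w_t)=u_t+o(\|u_t\|)$. For large $n$ it follows that
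$$\mathbb E_t\|\theta_{t+1}-\bar x\|^2\le\|\theta_t-\bar x\|^2-h\eta_t\|u_t\|+C\eta_t^2,$$
with $C$ independent of $R$. By optional stopping, the iterate leaves this ball by time $N$ with probability at most $C/R^2$, and the sum of $\eta_t\|u_t\|$ before leaving has mean at most $Ch$. Hence
$$\sum_{t=n}^{N-1}\eta_t\|u_t\|=O_{\mathbb P}(h).\tag{5.6}$$
Consequently $\sum_{i=n}^{t-1}\eta_i(b_i-u_i)=o_{\mathbb P}(h)$ uniformly in $t\le N$. Indeed, its predictable part is controlled by (5.5) and (5.6), and its martingale part by (5.3) and Doob's inequality.

Let $r_t=h_n^2-h_t^2$ and $r=r_N\in[\frac34h^2,h^2]$. Since $\eta_n/h\to0$, the Lindeberg invariance principle and Skorokhod's representation let us couple the samples with $B$ so that
$$\max_{n\le t\le N}\Big\|B_{r_t}+\sum_{i=n}^{t-1}\eta_i\xi_i\Big\|=o_{\mathbb P}(h).$$
Let $(\mathsf X,\Lambda)$ be driven by $B$ and start at $x$. Put $\Theta_v=\theta_t$ on $[r_t,r_{t+1})$ and $\Theta_r=\theta_N$. Let $\Lambda'$ interpolate linearly the values $\Lambda'_{r_t}=\sum_{i=n}^{t-1}\eta_iu_i$.

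By the preceding estimates and the continuity of Brownian motion, $\mathcal E=\Theta-\mathsf X+\Lambda'-\Lambda$ is $o_{\mathbb P}(h)$ uniformly on $[0,r]$. Moreover,
$$\langle\Theta-\mathsf X,d\Lambda'\rangle\ge0,\qquad\langle\Theta-\mathsf X,d\Lambda\rangle\le\operatorname{dist}(\Theta,K)\,d|\Lambda|.$$
Using (5.5), (5.6) and Lemma 10, we obtain
$$\begin{aligned}\tfrac12\|\Lambda'_r-\Lambda_r\|^2&=\int_0^r\langle\mathcal E-(\Theta-\mathsf X),\,d\Lambda'-d\Lambda\rangle\\&\le\sup\|\mathcal E\|\,(|\Lambda'|_r+|\Lambda|_r)+\sup\operatorname{dist}(\Theta,K)\,|\Lambda|_r=o_{\mathbb P}(h^2).\end{aligned}$$
Thus $\theta_N-\mathsf X_r=o_{\mathbb P}(h)$. The function $\theta\mapsto h^{\gamma'}(y(\theta)+h_N)^{-\gamma'}$ is bounded by $M$ and is $(M^2/h)$-Lipschitz. Its means at $\theta_N$ and at $\mathsf X_r$ therefore differ by $o(1)$. Lemma 10 bounds the latter mean independently of $M$, which proves (5.4).

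*Step 4: iteration over scales.* Inside $K$, the increments of $\theta_t$ are exactly $-\eta_t\xi_t$. Hoeffding's maximal inequality gives
$$\mathbb P(y_N<y_n/2\mid\theta_n)\le C\exp(-cy_n^2/h_n^2).$$
When $y_n\ge h_n$, combine this with (5.4) by Hölder's inequality. When $y_n<h_n$, use (5.4) and Jensen's inequality. In both cases,
$$\mathbb E_n(y_N+h_N)^{-\gamma}\le C_0(y_n+h_n)^{-\gamma}\quad\text{on }\{D_n\le\eta_nn^\kappa\},$$
with $C_0$ independent of $M$. By (5.3), the complementary event has probability $O(n^{-2})$, while $h_N^{-\gamma}\le C_Mn$. After enlarging $n_0$, the numbers $Q_t=\mathbb E(y_t+h_t)^{-\gamma}$ thus satisfy
$$Q_N\le C_0Q_n+1$$
for every stage with $n\ge n_0$. We may also assume $h_t\le2h_{t+1}$ for $t\ge n_0$.

Starting from $N=T$, repeatedly replace $N$ by the largest $n\ge n_0$ with $h_n\ge(M/2)h_N$. Each such pair is a stage, and for large $T$ there are at most $\log T/\log(M/2)$ of them. The procedure stops at an index $N$ with $h_N>2h_{n_0}/M\ge2\eta_{n_0}/M$, where $Q_N\le C_M$. Choosing $M$ large gives $Q_T=O(T^\kappa)$.

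It follows that $\mathbb P(\theta_T\notin K)\le h_T^\gamma Q_T=O(\eta_T^{\gamma/2}T^{2\kappa})$. Since $D_T=0$ when $\theta_T\in K$, Hölder's inequality and (5.3) give
$$A_T\le C\eta_T\big(\eta_T^{\gamma/2}T^{2\kappa}\big)^{1-1/k}.$$
Taking $\gamma$ close to $1$, $\kappa$ small and $k$ large completes the proof. ∎

## 6. Proving Explicit Results

*Proof of Theorem 1.* The standing assumptions hold, with $\nabla F(w)=\mathcal C_X(w-w^*)$.

(a) We may assume $A_T=O(1/T)$. Apply (2.2) to the columns of $\mathcal C_X^{-1}$, add the results, and use $A_t\ge\frac{\sigma_\Psi}2\mathbb E\|u_t\|^2$. In the stated special case, $A_t\to0$ by (4.3), and
$$t^2A_{t+1}=(t-1)^2A_t+\tfrac12\operatorname{tr}\Sigma+o(1).$$
Summing gives equality.

(b) The map $\Psi_p$ is differentiable and at most $C\|w\|^2$, so it is strongly smooth at $0$. Near a point with no zero coordinate it is $C^2$, and together with its growth this gives Definition 1 there. If $w^*\ne0$ and $w^*(j)=0$, the $j$th partial derivative vanishes at $w^*$, while
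$$\Psi_p(w^*+se_j)-\Psi_p(w^*)\sim p^{-1}\|w^*\|_p^{2-p}|s|^p\qquad(s\to0).$$
So Definition 1 fails in this case. Now apply Theorem 3.

(c) The $\ell_1$ norm is Lipschitz and agrees near each point with its first order directional expansion. Hence $\Psi^{(\lambda)}$ is strongly smooth at every $w^*$, and the first paragraph of the proof of Theorem 3 gives the rate $O(1/T)$. The space $\mathcal T$ is spanned by the coordinate vectors in the support of $w^*$. Apply Theorem 2 if $w^*\ne0$, and Theorem 4 if $w^*=0$. ∎

*Proof of Proposition 5.* Fix $\theta_1$, and choose $a\in(1/2,1)$ with $3a/2>\beta$. For a sequence $\omega$ with $\omega_1=1/2$ and $0\le\omega_j\le2^{-j}$, put
$$V_\omega(\theta)=\frac12\sum_{j\ge1}\omega_j(\|\theta\|-2^{-j})_+^2,\qquad\Psi_\omega(w)=V_\omega^*(w-w^*).$$
The function $V_\omega$ grows quadratically and has a $1$-Lipschitz gradient. So $\Psi_\omega$ is a mirror map, and its associated function $V$ is $V_\omega$. For fixed $T$, the error $A_T$ is continuous in $\omega\in\ell^1$ by bounded convergence.

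Suppose that $\omega_1,\dots,\omega_k>0$ have been chosen, and temporarily set the later terms to zero. Then $K$ is the ball of radius $2^{-k}$ and (4.2) holds. Theorem 4(b) gives $T_k\ge k$ with $T_k^\beta A_{T_k}<1/k$. We require all later terms to be positive but small enough to preserve this inequality. This construction gives $\liminf_TT^\beta A_T=0$.

The resulting $V_\omega$ has a strictly increasing, strictly convex radial profile. It is therefore strictly convex, so $\Psi_\omega$ is differentiable. The bound $\|\nabla V_\omega(\theta)\|\ge\frac12(\|\theta\|-\frac12)$ gives the incremental condition. ∎

## Appendix

*Proof of Lemma 10.* Take $\bar x$ from (5.2) with $h=\sqrt r$. Then $\langle\mathsf X-\bar x,d\Lambda\rangle\ge\sqrt r\,d|\Lambda|$, and Itô's formula for $\|\mathsf X-\bar x\|^2$ gives
$$\mathbb E\|\mathsf X_r-x\|^2\le Cr,\qquad\mathbb E|\Lambda|_r\le C\sqrt r.\tag{A.1}$$

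Let $0<\delta\le\sqrt r$ and $K_\delta=\{\theta\in K:y(\theta)\le\delta\}$. Mollify $\varrho$ to get a smooth, convex, $1$-Lipschitz function $\tilde\varrho$ within $\delta$ of $\varrho$. On $K_\delta$ we have $|\tilde\varrho|\le2\delta$. For small $r$ we also have $\|\nabla\tilde\varrho\|\ge c$ there, by convexity and comparison with a fixed interior point of $K$.

The function $\chi=\delta\log(1+e^{\tilde\varrho/\delta})$ is thus convex and $1$-Lipschitz, and $\operatorname{tr}(\Sigma\nabla^2\chi)\ge c/\delta$ on $K_\delta$. Itô's formula and (A.1) give
$$\int_0^{2r}\mathbb P_x(\mathsf X_v\in K_\delta)\,dv\le C\delta\sqrt r.\tag{A.2}$$

To pass to a fixed time we use a Harnack inequality of Wang's type [15]. For $q>1$, $x,x'\in K$ and Borel sets $E$,
$$\mathbb P_x(\mathsf X_r\in E)^q\le\exp\big(C_q\|x-x'\|^2/r\big)\,\mathbb P_{x'}(\mathsf X_r\in E).\tag{A.3}$$
For $\Sigma=I$ this is contained in [12, Remark 4.3]. The coupling proof, which originates in [2], applies to any positive definite $\Sigma$. Drive two reflected processes from $x$ and $x'$ by the same $B$. Until they meet, give the first an additional drift of size $\|x-x'\|/r$ towards the second. Reflection does not increase their distance, so they meet by time $r$. The Girsanov density removing this drift has $q/(q-1)$-th moment at most $\exp(C_q\|x-x'\|^2/r)$, and Hölder's inequality gives (A.3).

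For $v\le r$, (A.1) shows that $\|\mathsf X_v-x\|\le C\sqrt r$ with probability at least $1/2$. By (A.3) and the Markov property,
$$\mathbb P_x(\mathsf X_r\in K_\delta)^q\le C_q\,\mathbb P_x(\mathsf X_{r+v}\in K_\delta).$$
Averaging over $v\in[0,r]$ and using (A.2) gives $\mathbb P_x(y(\mathsf X_r)\le\delta)\le C_q(\delta/\sqrt r)^{1/q}$. Choose $1<q<1/\gamma$ and integrate this tail bound. ∎

## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar and M. J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58, 2012.

[2] M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.

[3] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The last-iterate convergence rate of optimistic mirror descent in stochastic variational inequalities. *COLT*, 2021.

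[4] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness. arXiv:2211.08043.

[5] J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Ann. Statist.* 49, 2021.

[6] Y. Lei and D.-X. Zhou. Convergence of online mirror descent. *Appl. Comput. Harmon. Anal.* 48, 2020.

[7] Y. Lei and D.-X. Zhou. Learning theory of randomized sparse Kaczmarz method. *SIAM J. Imaging Sci.* 11, 2018.

[8] J. Lin and D.-X. Zhou. Learning theory of randomized Kaczmarz algorithm. *J. Mach. Learn. Res.* 16, 2015.

[9] D. A. Lorenz, S. Wenger, F. Schöpfer and M. Magnor. A sparse Kaczmarz solver and a linearized Bregman method for online compressed sensing. arXiv:1403.7543.

[10] J.-L. Menaldi. Stochastic variational inequality for reflected diffusion. *Indiana Univ. Math. J.* 32, 1983.

[11] P. H. Nguyen, L. M. Nguyen and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. *NeurIPS*, 2019.

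[12] S.-X. Ouyang. Harnack inequalities and applications for multivalued stochastic evolution equations. arXiv:0908.3630.

[13] G. Raskutti and S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inform. Theory* 61, 2015.

[14] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.

[15] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

[16] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd and P. Glynn. On the convergence of mirror descent beyond stochastic convex programming. *SIAM J. Optim.* 30, 2020.
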